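\documentclass[aps,prl,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\md}{\mathfrak{D}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\db}{d_{\rm B}}
\newcommand{\Ieb}{I_{\rm eb}}
\newcommand{\eqdef}{\coloneqq}

\begin{document}

\title{State Splitting and the Reverse Shannon Theorem without Free Embezzlement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the communication cost of channel simulation and state splitting when the shared entanglement is limited in form or in size. For every finite-dimensional channel, we give a single-letter formula for the optimal simulation rate with maximally entangled states. No other entangled state does better if it is supplied at a finite rate. At rates strictly between the entanglement-assisted capacity and this value, the least purified-distance error for $n$ uses and $L$ additional entangled qubits is $\Theta(n/L)$, for $n\leq L\leq2^{cn}$ and some $c>0$. For state splitting with maximally entangled states, we find the optimal rate at every error exponent. It is governed by two R\'enyi entropies of different orders. The protocol is one-way up to a critical exponent and uses $O(\log n)$ qubits of backward communication beyond it. Finally, we prove a converse for state splitting with $2^{\kappa n}$ entangled qubits. With the same backward communication it is tight for a classical reference. It shows that some states need exponentially many entangled qubits to reach the error exponent of the convex split protocol.
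\end{abstract}

\maketitle

\noindent\textbf{Introduction:}
Shared entanglement makes the theory of quantum communication reversible. The reverse quantum Shannon theorem, conjectured in~\cite{BSST} and proved in~\cite{BDHSW,BCR}, says that a channel can be simulated at a rate equal to its entanglement-assisted capacity. The task behind it is quantum state splitting~\cite{ADHW,BCR}, for which the convex split lemma~\cite{ADJ} gives a direct protocol. Error exponents below a critical rate~\cite{LY,LYsim}, strong converse exponents~\cite{SC1,SC2} and second-order expansions~\cite{BC} are now available in this setting.

These results put no limit on the entanglement, and the protocols use that freedom in two ways:
\begin{enumerate}
\item They use embezzling states~\cite{vDH} in place of ordinary maximally entangled pairs (ebits).
\item They use very large states. For $n$ copies of a source, the convex split protocol needs exponentially many entangled qubits.
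\end{enumerate}
In this paper we ask what the two tasks cost without this freedom. We obtain:
\begin{enumerate}
\item A \emph{single-letter reverse Shannon theorem for ebits}, and the order of the optimal error below its rate when more entanglement is added.
\item The \emph{exact trade-off between rate and error exponent for state splitting with ebits}, allowing logarithmic backward communication, and a converse for arbitrary entanglement of bounded size.
\end{enumerate}

Our starting point is the work of Gour~\cite{Gour}. It turns the convex split lemma into an identity for the collision relative entropy. It also bounds the smoothed max mutual information by a R\'enyi entropy of order $\alpha<1$ minus a conditional R\'enyi entropy of order $\beta>1$. There, the separation into two terms is a step in an estimate. We show that it has an operational meaning. With ebits, the two terms must be paid for separately: at two different orders in state splitting, and at two different inputs in channel simulation.

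The underlying obstruction is entanglement spread, first identified in entanglement dilution~\cite{HW,HL}. The closest earlier work is that of Bennett, Devetak, Harrow, Shor and Winter~\cite{BDHSW}. They found the ebit-assisted rate of \emph{coherent feedback} simulation, in which Alice must keep the environment of the channel. For ordinary simulation they showed that ebits suffice when the environment determines the output entropy, and they gave a channel for which ebits do not suffice. We know of no earlier single-letter formula for a general channel.

For error exponents, the closest works are those of Li and Yao~\cite{LY}, who allow an unlimited catalyst, and of Berta, Cheng and Yao~\cite{BCY}, who treat decoupling by a unitary and state merging with free classical communication. Anshu and Jain~\cite{AJ} reduced the entanglement used in convex splitting to an amount that grows polynomially with the inverse error. Our converses show that such growth cannot be avoided in general. All proofs are in the appendices.\\

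\noindent\textbf{Notations:}
Systems are finite dimensional and logarithms are in base two. The set of states on $A$ is $\md(A)$, and $\uu_t$ is the maximally mixed state of $t$ qubits. Errors are measured by the purified distance $P=\sqrt{1-F^2}$, where $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$.

In a \emph{$(q,L)$-protocol}, Alice and Bob share a maximally entangled state of any dimension, and one further pure state of Schmidt rank at most $2^L$. They apply local channels and exchange quantum messages of fixed sizes, in any number of rounds, with at most $q$ qubits sent in total. Thus $L=0$ means that only ebits are shared. The protocol is \emph{one-way} if Bob sends nothing. By teleportation and superdense coding, $q$ qubits are equivalent to $2q$ bits, and we quote all rates in bits.\\

\noindent\textbf{Divergences and Entropies:}
For $\beta>1$, the sandwiched R\'enyi relative entropy is $D_\beta=\frac1{\beta-1}\log Q_\beta$, where
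\[
Q_\beta(\rho\|\sigma)\eqdef\tr\big(\sigma^{\frac{1-\beta}{2\beta}}\rho\,\sigma^{\frac{1-\beta}{2\beta}}\big)^\beta .
\]
We use the derived quantities
\begin{align*}
H_\beta^\downarrow(B|R)_\rho&\eqdef-D_\beta(\rho^{RB}\|\rho^R\otimes I^B),\\
I_\beta(R:B)_\rho&\eqdef\min_{\sigma\in\md(B)}D_\beta(\rho^{RB}\|\rho^R\otimes\sigma).
\end{align*}
The symbols $H_\alpha$, $H$ and $D$ denote the R\'enyi entropy, the von Neumann entropy and the Umegaki relative entropy.\\

\noindent\textbf{The Reverse Shannon Theorem with Ebits:}
Let $\mN$ be a channel from $A$ to $B$ with Stinespring isometry $V:A\to BE$. For $\tau\in\md(A)$, marginals and entropies on $B$ and $E$ refer to $V\tau V^*$. The entanglement-assisted capacity is
\[
I(\mN)=\max_\tau\big\{H(B)_\tau+H(B|E)_\tau\big\}.
\]
We let the two terms use different inputs, provided that the environment cannot tell them apart:
\begin{equation}\label{Ieb}
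\Ieb(\mN)\eqdef\max_{\tau^E=\tau'^E}\big\{H(B)_\tau+H(B|E)_{\tau'}\big\}.
\end{equation}
This is a concave maximization under a linear constraint. It is additive under tensor products, since both terms are subadditive and the constraint passes to marginals. Without the constraint, \eqref{Ieb} becomes the coherent feedback rate of~\cite{BDHSW}.

The error of a simulation is the largest purified distance from the correct output, over all inputs with a reference system.

\begin{lemma}\label{oneshot}
Every $(q,L)$-protocol that simulates $\mN$ with error $\eps$ satisfies
\[
2q\geq\Ieb(\mN)-\eps\big(3L+6q+5\log|A|\big)-4 .
\]
\end{lemma}

The number of ebits does not appear in this bound. Asymptotically the bound is attained.

\begin{theorem}\label{rst}
For every channel $\mN$ and every $r>\Ieb(\mN)$, there are one-way protocols that simulate $\mN^{\otimes n}$ with $nr$ bits, $O(n)$ ebits and exponentially small error. Conversely, $(q_n,L_n)$-protocols with $L_n=O(n)$ and vanishing error satisfy
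\[
\liminf_{n\to\infty}\frac{2q_n}{n}\geq\Ieb(\mN).
\]
\end{theorem}

The same statement holds for the diamond norm, by the Fuchs--van de Graaf inequalities. The formula also tells us when embezzlement is needed.

\begin{corollary}\label{span}
Let $\{N_i\}$ be Kraus operators of $\mN$, and suppose that $I(\mN)$ is attained at a full-rank input $\tau$. Then $\Ieb(\mN)=I(\mN)$ if and only if
\[
\sum_iN_i^*\log\big(\mN(\tau)\big)N_i\in\operatorname{span}\{N_i^*N_j\}.
\]
\end{corollary}

\noindent{\it Remark.}
This has the form of the Hamiltonian-in-Kraus-span condition of quantum metrology~\cite{ZJ}. As an example, take a ``clueless Eve'' channel of the kind introduced in~\cite{BDHSW}, with $V|0\rangle=d^{-1/2}\sum_{i=1}^d|i\rangle^B|i\rangle^E$ and $V|i\rangle=|0\rangle^B|i\rangle^E$ for $1\leq i\leq d$. By covariance and concavity, it suffices to consider mixtures of $|0\rangle\langle0|$ and the uniform state on its complement. All of them have $\tau^E=I/d$, and so
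\[
I(\mN)=2,\qquad\Ieb(\mN)=\log\frac{(d+1)^2}{d}.
\]

Between the two rates, the error is set by the size of the entangled state. Let $\eps_n(r,L)$ be the infimum of the errors of $(nr/2,L)$-protocols for $\mN^{\otimes n}$.

\begin{theorem}\label{law}
Suppose that $I(\mN)<r<\Ieb(\mN)$. There are constants $c,c_1,c_2>0$, depending on $\mN$ and $r$, such that
\[
c_1\frac nL\leq\eps_n(r,L)\leq c_2\frac nL
\]
for all large $n$ and all integers $n\leq L\leq2^{cn}$. The upper bound is achieved by one-way protocols.
\end{theorem}

At these rates, the exponentially small errors of~\cite{LYsim} therefore require entanglement of doubly exponential dimension.\\

\noindent\textbf{Quantum State Splitting with Ebits:}
Let $\rho^{RBE}$ be a pure state. Alice holds $BE$ and must deliver $B$ to Bob, while $R$ is a reference. The error is the purified distance between the final state on $RBE$ and $\rho^{RBE}$. A sequence of $(q_n,L_n)$-protocols for $\rho^{\otimes n}$ has \emph{rate} $r$ and \emph{exponent} $x>0$ if
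\[
2q_n\leq nr+o(n),\qquad\eps_n^2\leq2^{-nx+o(n)}.
\]
Let $r_{\rm eb}(x)$ be the infimum of the rates at exponent $x$ with $L_n=0$. Define
\begin{align*}
h_+(x)&\eqdef\inf_{0<\alpha<1}\Big\{H_\alpha(B)_\rho+\frac{\alpha x}{1-\alpha}\Big\},\\
h_-(x)&\eqdef\sup_{\beta>1}\Big\{H^\downarrow_\beta(B|R)_\rho-\frac{x}{\beta-1}\Big\},
\end{align*}
and put $x_c\eqdef-\partial_\beta H_\beta^\downarrow(B|R)_\rho\big|_{\beta=2}$.

\begin{theorem}\label{ebit}
For every pure state $\rho^{RBE}$ and every $x>0$,
\[
r_{\rm eb}(x)=h_+(x)-h_-(x).
\]
Every larger rate is achieved with $O(\log n)$ qubits sent from Bob to Alice. If $x\leq x_c$, it is achieved by one-way protocols.
\end{theorem}

\noindent{\it Remark.}
The right-hand side has the two-order form of the universal bound in~\cite{Gour}, with $H^\downarrow_\beta$ in place of the optimized conditional entropy. The critical exponent $x_c$ is positive unless $H_\beta^\downarrow$ is constant on $(1,2]$.\\

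\noindent\textbf{Entanglement of Bounded Size:}
For $\kappa\geq0$, let $r_\kappa(x)$ be the infimum of the rates at exponent $x$ with $L_n\leq2^{\kappa n+o(n)}$. The case $\kappa=0$ covers all entangled states on subexponentially many qubits. Define
\begin{align*}
i(x)&\eqdef\inf_{\beta>1}\Big\{I_\beta(R:B)_\rho+\frac x{\beta-1}\Big\},\\
g(y)&\eqdef\max_\tau H(B)_\tau+\max_{\tau'}H(B|E)_{\tau'},
\end{align*}
where both maxima are over states on $BE$ with $D(\,\cdot\,\|\rho^{BE})\leq y$.

\begin{theorem}\label{size}
Let $\rho^{RBE}$ be pure, $x>0$, and $y\eqdef\max\{0,x-2\kappa\}$. Then
\begin{equation}\label{sizebound}
r_\kappa(x)\geq\max\{i(x),g(y)\}.
\end{equation}
Equality holds if $y=0$. It also holds for all $x$ and $\kappa$ if the reference is classical, $\rho^{RB}=\sum_zw_z|z\rangle\langle z|\otimes\rho_z$. In that case $g(y)$ may be replaced by
\begin{equation}\label{gcl}
\max_\nu H\Big(\sum_z\nu_z\rho_z\Big)-\min_{\nu}\sum_z\nu_zH(\rho_z),
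\end{equation}
with both extrema over distributions satisfying $D(\nu\|w)\leq y$. In both cases of equality, every larger rate is achieved with $L_n=O(n^22^{\kappa n})$ and $O(\log n)$ qubits sent from Bob to Alice.
\end{theorem}

\noindent\textbf{Application - The Size of the Convex Split Catalyst:}
Let $R$ be a uniform classical bit. Let $\rho_0=|0\rangle\langle0|$, and let $\rho_1$ be uniform on fifteen further basis vectors. Then $I_2(R:B)=1$, so the convex split protocol of~\cite{ADJ,Gour} has exponent $x=2$ at rate $r=3$. On the other hand, \eqref{gcl} equals $4$ for every $y\geq1$. By Theorem~\ref{size}, \emph{every} sequence of protocols with this rate and exponent has $L_n>2^{n/2}$ for infinitely many $n$.

A catalytic decoupling scheme~\cite{MBDRC} that discards $q$ qubits and uses an $L$-qubit catalyst gives a $(q,L+O(n))$-protocol for state splitting, with the same error up to a constant factor. (Apply the moves (M1) and (M3) of the appendix.) Hence, for this state, the decoupling exponent achieved in~\cite{LY} cannot be reached with a catalyst of subexponentially many qubits.\\

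\noindent\textbf{Conclusions:}
When entanglement is supplied at a finite rate, the cost of simulating a channel is the additive quantity $\Ieb$, which can exceed the capacity by an arbitrarily large factor. For a known source the first-order rate does not depend on the form of the entanglement, but the error exponent does.

Two cases remain open. We have not determined the rate of strictly one-way state splitting with ebits for $x>x_c$. We also do not know $r_\kappa(x)$ for a general quantum reference when $x>2\kappa$, and we do not claim that \eqref{sizebound} is tight there.

\onecolumngrid
\appendix
\setcounter{secnumdepth}{1}
\section*{\Large Appendix}

\section{Preliminaries}

\noindent{\it Notations:}
For Hermitian $X$, we write $X_+$ for its positive part and $\{X\geq a\}$ for a spectral projection. The expression $\pm W\leq Y$ means $-Y\leq W\leq Y$.

\medskip
\noindent{\it The Bures Distance:}
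For positive operators, let $\db(X,Y)^2\eqdef\tr X+\tr Y-2F(X,Y)$. Then $\db$ is the least Euclidean distance between purifications. It is a metric and contracts under channels. Its square is homogeneous, additive over direct sums, and subadditive over sums. For states, $P\leq\db\leq\sqrt2P$. Normalizing an operator at most doubles its distance from a state. If $Y$ is a state and $\xi\leq1$, then
\begin{equation}\label{mult}
\pm(X-Y)\leq\xi Y\quad\Longrightarrow\quad\db(X,Y)\leq\xi .
\end{equation}
Indeed, $X=\sqrt Y(I+W)\sqrt Y$ with $\|W\|\leq\xi$, and $\|\sqrt Y(\sqrt{I+W}-I)\|_2\leq\xi$.

\medskip
\noindent{\it Views and Moves:}
We purify all local operations and discard systems only at the end. At any time, let $T$ and $S$ be everything held by Alice and by Bob. For a fixed source, the \emph{view} is the state on $RS$. For channel simulation, it is the unnormalized Choi operator $J^{RS}$ of the channel from the input to $S$. A purified input with marginal $\theta$ on $R$ gives the state $\sqrt\theta J\sqrt\theta$, and distances between Choi operators are maximized over $\theta$. Alice always holds a purification of the view. This gives three moves.
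\begin{enumerate}
\item[(M1)] Suppose that $\omega=\mathcal C(\omega')$, where $\mathcal C$ is a channel on Bob's side with $m$ Kraus operators. Then a message of dimension $m$ from Alice turns the view $\omega$ into $\omega'$. Alice extracts the environment of $\mathcal C$ from her purification and sends it, and Bob inverts the Stinespring isometry.
\item[(M2)] In the same situation, a message of dimension $m$ from Bob turns $\omega'$ into $\omega$. Bob applies $\mathcal C$ and sends its environment.
\item[(M3)] The view $\omega$ can be replaced by $\omega'$ without communication, at the price of an error $\db(\omega,\omega')$ in the global vector. These errors add along a protocol.
\end{enumerate}
For states, (M3) is Uhlmann's theorem. For channels, it is the continuity theorem of~\cite{KSW}: if $U,U'$ are dilations of $J,J'$, there is an isometry $C$ from the environment of $U$ to an enlargement of the environment of $U'$ with
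\begin{equation}\label{ksw}
\|(I\otimes C)U-U'\|\leq\db(J,J').
\end{equation}
State splitting is complete once the view is $\rho^{RB}\otimes\gamma$ for some state $\gamma$, since Alice can then extract $E$ locally.

\begin{lemma}\label{book}
Consider a $(q,L)$-protocol whose maximally entangled state has Schmidt rank $K$. Let $H_{\rm res}$ be the entanglement entropy of the whole shared state. There is an operator $X\geq0$ on Bob's final system such that $J^{RS}\leq I\otimes X$ and
\[
\tr X\leq4^q,\qquad\|X\|\leq2^q/K,\qquad\operatorname{rank}X\leq K2^{L+q}.
\]
Moreover, $H(S)\leq H_{\rm res}+q$ and $H(S|R)\geq H_{\rm res}-q$ for every purified input.
\end{lemma}

\begin{proof}
Start with $X$ equal to Bob's marginal of the shared state. Alice's local operations do not change the view, and Bob's isometries conjugate $X$. When Bob receives a register $M$, we have $J^{RSM}\leq|M|\,J^{RS}\otimes I^M$, so we replace $X$ by $|M|\,X\otimes I^M$. When he sends $M$, we replace $X$ by $\tr_MX$. In either case the norm and the rank grow by at most a factor $|M|$, and the trace by at most $|M|^2$. Both $H(S)$ and $H(S|R)$ start at $H_{\rm res}$ and change by at most $\log|M|$.
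\end{proof}

The next lemma is a version of Fannes' inequality that is unaffected by maximally mixed tensor factors.

\begin{lemma}\label{fannes}
Let $\sigma,\sigma'$ be states of norm at most $\lambda$ and rank at most $k$, with $\frac12\|\sigma-\sigma'\|_1\leq\delta$. Then $|H(\sigma)-H(\sigma')|\leq\delta\log(\lambda k)+2$.
\end{lemma}

\begin{proof}
Let $a_i,b_i$ be the $k$ largest eigenvalues of the two states, in decreasing order, and let $m_i=\min\{a_i,b_i\}$. By Mirsky's inequality, $\delta'\eqdef1-\sum_im_i\leq\delta$. The function $f(u)=u\log(\lambda/u)$ is concave and subadditive, and $f'\geq-\log e$ on $(0,\lambda]$. Hence
\[
H(\sigma)-H(\sigma')=\sum_i\big(f(a_i)-f(b_i)\big)\leq\sum_if(a_i-m_i)+\sum_i\big(f(m_i)-f(b_i)\big)\leq\delta'\log\frac{\lambda k}{\delta'}+\delta'\log e .
\]
Now use $\lambda k\geq1$ and $\delta'\log(e/\delta')\leq\log e$, and then exchange the two states.
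\end{proof}

We also use the Alicki--Fannes--Winter inequality~\cite{Winter}: at trace distance $\delta$, the conditional entropy $H(X|Y)$ changes by at most $2\delta\log|X|+2$.

\medskip
\noindent{\it Universal Projections:}
Let $\zeta_X=\int\tau^{\otimes n}d\tau$ be the de Finetti state on $X^n$~\cite{CKR}. It commutes with every permutation-invariant operator. Every permutation-invariant $Z\geq0$ satisfies
\begin{equation}\label{post}
Z\leq g_n\tr[Z]\,\zeta_X,\qquad\|Z\|\leq g_n\max_\tau\tr[\tau^{\otimes n}Z],
\end{equation}
where $g_n$ is a polynomial in $n$, chosen to work for all systems considered. The second inequality follows by applying the first to the projection onto the top eigenspace of $Z$.

For each $\delta>0$ there is $c>0$ such that, for large $n$ and all $\tau\in\md(X)$,
\begin{equation}\label{typ}
\tr\big[\tau^{\otimes n}\{\zeta_X<2^{-na}\}\big]\leq2^{-cn}\ \text{ if }a\geq H(\tau)+\delta,\qquad
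\tr\big[\tau^{\otimes n}\{\zeta_X>2^{-na}\}\big]\leq2^{-cn}\ \text{ if }a\leq H(\tau)-\delta .
\end{equation}
To see this, choose $s\in(0,1)$ with $|H_{1\pm s}-H|\leq\delta/2$ on $\md(X)$. By operator monotonicity, the first trace is at most $2^{-nas}\tr[\tau^{\otimes n}\zeta_X^{-s}]\leq g_n2^{-ns(a-H_{1-s}(\tau))}$. The second projection has rank at most $2^{na}$, so H\"older's inequality bounds the second trace by $2^{-\frac{ns}{1+s}(H_{1+s}(\tau)-a)}$.

\section{Convex Splitting with Little Entanglement}

We replace the many registers of the convex split lemma by a sample of Pauli operators on a single register. Randomization by sampled unitaries goes back to~\cite{HLSW}, its use in convex splitting to~\cite{AJ}, and the Bell basis step to~\cite{MBDRC}.

\begin{lemma}\label{sparse}
Let $Z=\bigoplus_{j=1}^mZ_j$ be a view in which Bob holds the label $j$ and $\ell_j\leq t$ qubits. Suppose that $Z_j\leq\lambda Z^R\otimes\uu_{\ell_j}$ with $\lambda\geq1$. Let $0<\xi\leq1$, and let $q$ be an integer with $4^q\geq3\lambda\xi^{-2}\ln(2^{t+1}|R|)$. There are Hermitian operators $W_j$ with
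\[
W_j^R=0,\qquad\pm W_j\leq\xi Z^R\otimes\uu_{\ell_j},
\]
such that $q$ qubits from Alice turn the view $\bigoplus_j(Z_j^R\otimes\uu_{\ell_j}+W_j)\otimes\uu_q$ into $Z\otimes\uu_{2q}$.
\end{lemma}

\begin{proof}
Fix $j$ and draw $4^q$ independent uniform Pauli operators $v_a$ on $\ell_j$ qubits. Put
\[
W_j=4^{-q}\sum_av_aZ_jv_a^*-Z_j^R\otimes\uu_{\ell_j}.
\]
After conjugation by $(Z^R\otimes\uu_{\ell_j})^{-1/2}$, each $v_aZ_jv_a^*$ lies between $0$ and $\lambda I$ and has mean at most $I$. Its variance is therefore at most $\lambda I$. By the matrix Bernstein inequality~\cite{Tropp}, the bound on $W_j$ fails with probability at most $2^{t+1}|R|\exp(-3\cdot4^q\xi^2/(8\lambda))<1$. Fix a good sample for each $j$.

Index the Bell basis of $2q$ qubits by $a$. Consider the channel that applies $v_a$, controlled on $j$ and on this basis, and then discards one half of the $2q$ qubits. It has $2^q$ Kraus operators. Every Bell state has marginal $\uu_q$, so the channel maps $Z\otimes\uu_{2q}$ to the stated view. Apply (M1).
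\end{proof}

The factor $\uu_q$ is supplied by ebits and $\uu_{2q}$ is discarded at the end, so we omit both from now on. A short exchange removes the remainder $W_j$ exactly.

\begin{lemma}\label{correct}
Let $\omega^{YC}$ be a view, where $C$ consists of $t\geq1$ of Bob's qubits and $Y$ is the rest, including $R$. Put $\bar\omega=\omega^Y\otimes\uu_t$. If $\pm(\omega-\bar\omega)\leq\bar\omega/(2t)$, then one message of dimension $2t+1$ in each direction turns $\bar\omega$ into $\omega$.
\end{lemma}

\begin{proof}
Let $v_1,\ldots,v_{2t}$ be the bit flips and phase flips of the individual qubits of $C$. Put $W_1=\omega-\bar\omega$ and $W_{i+1}=\frac12(W_i+v_iW_iv_i)$. Then $W_{2t+1}=0$, and $\pm W_i\leq\bar\omega/(2t)$ for all $i$. Define
\[
A_i=\frac12\Big(\frac{\bar\omega}{2t}-W_i\Big)\quad(1\leq i\leq2t),\qquad A_0=\bar\omega-\sum_{i\geq1}A_i .
\]
All these operators are positive, and $v_iA_iv_i-A_i=W_i-W_{i+1}$. By (M1), Alice turns $\bar\omega$ into $\sum_iA_i\otimes|i\rangle\langle i|$. Bob applies $v_i$, with $v_0=I$, and returns the label. The view is now $\bar\omega+W_1=\omega$.
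\end{proof}

\noindent{\it Ladder States:}
For a finitely supported distribution $p$ on the integers $k\geq t$, let $\Omega_p=\bigoplus_kp_k\uu_k$. Its purification is a superposition of different numbers of ebits, as in~\cite{LTW,BDHSW}. We call $k$ the \emph{level}. Prepending the $\ell_j$ qubits of block $j$ to the ladder and discarding $j$ is a channel with $m$ Kraus operators. So, in the setting of Lemma~\ref{sparse}, $q+\log m$ qubits from Alice turn the view
\begin{equation}\label{ladder}
\bigoplus_k\sum_jp_{k-\ell_j}\big(Z_j^R\otimes\uu_{\ell_j}+W_j\big)\otimes\uu_{k-\ell_j}
\end{equation}
into $Z\otimes\Omega_p$.

\medskip
\noindent{\it Smoothing:}
Data processing under the measurement $\{\rho-\lambda\sigma>0\}$ gives, for $\beta>1$,
\begin{equation}\label{hockey}
\tr(\rho-\lambda\sigma)_+\leq\lambda^{1-\beta}Q_\beta(\rho\|\sigma).
\end{equation}
Part (a) below uses the construction of Datta and Renner~\cite{DR}.

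\begin{lemma}\label{smooth}
Let $\Delta\geq0$ with $\tr\Delta\leq\delta^2$.
\begin{enumerate}
\item[(a)] If $0\leq Z\leq Y+\Delta$ and $Y\geq0$, there is $0\leq\tilde Z\leq Y$ with $\db(Z,\tilde Z)\leq\delta$.
\item[(b)] If $\db(\rho^R,\tilde\rho^R)\leq\delta$, then $\Theta\eqdef(\rho^R/4-\tilde\rho^R)_+$ has trace at most $\delta^2$.
\item[(c)] If $\rho^{RB},\sigma^B$ are states, $\lambda\geq1$ and $\rho\leq\lambda\rho^R\otimes\sigma+\Delta$, there is a state $\hat\rho\leq5\lambda\hat\rho^R\otimes\sigma$ with $\db(\rho,\hat\rho)\leq4\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Gamma=Y^{1/2}(Y+\Delta)^{-1/2}$ and $\tilde Z=\Gamma Z\Gamma^*$. By the Powers--St{\o}rmer inequality,
\[
\|(I-\Gamma)\sqrt Z\|_2^2\leq\|\sqrt{Y+\Delta}-\sqrt Y\|_2^2\leq\tr\Delta .
\]
(b) Let $a$ and $\tilde a$ be the weights of $\rho^R$ and $\tilde\rho^R$ on the support of $\Theta$. Then $\tilde a\leq a/4$, so $\sqrt a/2\leq\sqrt a-\sqrt{\tilde a}\leq\delta$. Also $\tr\Theta\leq a/4$.

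\noindent(c) Take $\tilde\rho\leq\lambda\rho^R\otimes\sigma$ from (a), and put $\bar\rho=\tilde\rho+\Theta\otimes\sigma$. Then $\db(\rho,\bar\rho)\leq2\delta$. Since $\bar\rho^R\geq\rho^R/4$ and $\bar\rho^R\geq\Theta$, we have $\bar\rho\leq(4\lambda+1)\bar\rho^R\otimes\sigma$. Normalize $\bar\rho$.
\end{proof}

\section{The Reverse Quantum Shannon Theorem}

\subsubsection*{Proof of Lemma~\ref{oneshot}}

The use of entropy continuity to limit embezzlement goes back to~\cite{vDH,LTW}. Here we apply it to Alice's final system.

Let $\tau,\tau'$ attain \eqref{Ieb}. Run the protocol on their purifications, with $|R|=|A|$, and call the final pure states $\omega^{RTS}$ and $\omega'^{RTS}$. By Lemma~\ref{book} and purity,
\begin{equation}\label{chain}
2q\geq H(S)_\omega-H(S|R)_{\omega'}=-H(R|S)_\omega+H(\tau')+\big[H(T)_\omega-H(T)_{\omega'}\big].
\end{equation}
The output $B$ is part of $S$. Strong subadditivity and the Alicki--Fannes--Winter inequality give
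\[
-H(R|S)_\omega\geq-H(R|B)_\omega\geq H(B)_\tau-H(E)_\tau-2\eps\log|A|-2 .
\]
Since $\tau^E=\tau'^E$, we have $H(B)_\tau-H(E)_\tau+H(\tau')=\Ieb(\mN)$.

It remains to bound the bracket. By \eqref{ksw}, there is one isometry $C$ on $E$ such that the discarded systems of the two runs are within trace distance $\sqrt2\eps$ of $C\tau^EC^*$ and $C\tau'^EC^*$. These two states are equal, so $\frac12\|\omega^T-\omega'^T\|_1\leq3\eps$. In each run, the state on $T$ has the same nonzero spectrum as the state on $RS$. By Lemma~\ref{book}, its norm is at most $2^q/K$ and its rank is at most $|A|K2^{L+q}$. Lemma~\ref{fannes} gives
\[
|H(T)_\omega-H(T)_{\omega'}|\leq3\eps\big(L+2q+\log|A|\big)+2 .
\]
Substituting into \eqref{chain} proves the lemma.\qed

\subsubsection*{Proof of Theorem~\ref{rst}}

The converse is Lemma~\ref{oneshot} applied to $\mN^{\otimes n}$, together with additivity. For the direct part, Alice estimates the state of the environment and chooses the compression according to the estimate.

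\medskip
\noindent{\it Truncating the Channel:}
Fix $\delta>0$ and an informationally complete measurement $\mathcal M$ on $E$. Apply it to each factor of $E^n$ and record only the empirical distribution $\nu$. This defines permutation-invariant effects $\Lambda_\nu$, whose number $m$ is polynomial in $n$. Let
\[
\mathfrak F_\nu=\{\tau\in\md(A):\|\mathcal M(\tau^E)-\nu\|_1\leq\delta\}.
\]
If $\mathfrak F_\nu$ is empty, put $V_\nu=0$. Otherwise put
\[
a_\nu=\max_{\mathfrak F_\nu}H(\tau)+\delta,\qquad b_\nu=\max_{\mathfrak F_\nu}H(B)_\tau+\delta,\qquad e_\nu=\min_{\mathfrak F_\nu}H(E)_\tau-\delta ,
\]
and define $V_\nu=\Pi_\nu^E\Pi_\nu^BV^{\otimes n}\Pi_\nu^A$, where
\[
\Pi_\nu^A=\{\zeta_A\geq2^{-na_\nu}\},\qquad\Pi_\nu^B=\{\zeta_B\geq2^{-nb_\nu}\},\qquad\Pi_\nu^E=\{\zeta_E\leq2^{-ne_\nu}\}.
\]
These projections play the role of the Schur--Weyl projections in~\cite{BDHSW}. Any two states in $\mathfrak F_\nu$ have statistics within $2\delta$ of each other. Since $\mathcal M$ is injective, compactness gives $a_\nu+b_\nu-e_\nu\leq r_\delta$, where $r_\delta$ does not depend on $n$ or $\nu$ and tends to $\Ieb(\mN)$ as $\delta\to0$.

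Consider the two operators
\[
V'=\sum_\nu|\nu\rangle\otimes\sqrt{\Lambda_\nu}\,V^{\otimes n},\qquad Y=\sum_\nu|\nu\rangle\otimes\sqrt{\Lambda_\nu}\,V_\nu .
\]
The first is a dilation of $\mN^{\otimes n}$. By \eqref{post},
\[
\|Y-V'\|^2\leq g_n\max_\tau\sum_\nu\big\|\sqrt{\Lambda_\nu}\,(V_\nu-V^{\otimes n})\sqrt{\tau^{\otimes n}}\big\|_2^2 .
\]
If $\tau\in\mathfrak F_\nu$, the summand is exponentially small by \eqref{typ}. Suppose that $\tau\notin\mathfrak F_\nu$. The projection $\Pi^A_\nu$ commutes with $\tau^{\otimes n}$, and the other two commute with $\Lambda_\nu$. The summand is therefore at most $4\tr[\Lambda_\nu(\tau^E)^{\otimes n}]\leq4e^{-n\delta^2/2}$, by the method of types and Pinsker's inequality. Hence $\|Y-V'\|$ is exponentially small. The isometry $\hat Y=Y(Y^*Y)^{-1/2}$ is within $2\|Y-V'\|$ of $V'$.

\medskip
\noindent{\it Bounding the Branches:}
Let $\hat Y_\nu$ be the components of $\hat Y$, and let $J_\nu$ be the Choi operator of $\tr_{E^n}[\hat Y_\nu\,\cdot\,\hat Y_\nu^*]$. We drop the branches with $V_\nu=0$. The operator $J_\nu$ has the same nonzero spectrum as $\tr_{B^n}[\hat Y_\nu\hat Y_\nu^*]$. For large $n$ we have $(Y^*Y)^{-1}\leq4I$, so
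\[
\|J_\nu\|\leq4\,\Big\|\Pi_\nu^E\,\tr_{B^n}\big[V^{\otimes n}\Pi_\nu^AV^{*\otimes n}\big]\,\Pi_\nu^E\Big\|\leq4g_n2^{n(a_\nu-e_\nu)} .
\]
The last step applies \eqref{post} to the partial trace, which is permutation invariant and has trace at most $2^{na_\nu}$. The output of $J_\nu$ lies in the range of $\Pi_\nu^B$, which we embed in $\ell_\nu=\lceil nb_\nu\rceil$ qubits. With $t=\max_\nu\ell_\nu$,
\[
Z_\nu\eqdef J_\nu\otimes\uu_{t-\ell_\nu}\leq8g_n2^{nr_\delta}\,I\otimes\uu_t .
\]

\noindent{\it The Protocol:}
Apply Lemma~\ref{sparse} to $Z=\bigoplus_\nu Z_\nu$, which has $Z^R=I$, with $\xi=2^{-\delta n}$. Ebits provide the initial view $I\otimes\uu_t$. By \eqref{mult}, it is within $m\xi$ of $\sum_\nu(Z_\nu^R\otimes\uu_t+W_\nu)$. After (M3), a message of dimension $m$ restores the label $\nu$ by (M1), and Lemma~\ref{sparse} produces $Z$. Bob reads $\nu$, discards the padding and undoes the embedding.

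The resulting channel is exponentially close to the one with Choi operator $\sum_\nu J_\nu$, and hence to $\mN^{\otimes n}$. The protocol is one-way and uses $n(r_\delta+2\delta)+O(\log n)$ bits and $O(n)$ ebits. Take $\delta$ small.\qed

\subsubsection*{Proof of Corollary~\ref{span}}

Restrict $B$ and $E$ to the supports of $\tau^B$ and $\tau^E$. The functions $f_1=H(B)$ and $f_2=H(B|E)$ are concave and differentiable at $\tau$. The derivative of $f_1+f_2$ vanishes there in every traceless direction. The feasible directions for \eqref{Ieb} at $(\tau,\tau)$ are the pairs $(X,X')$ of traceless Hermitian operators with $X-X'$ in the kernel of the complementary channel. Along such a pair, the derivative of the objective is
\[
-\tr\big[\mN(X-X')\log\mN(\tau)\big].
\]
By concavity, $(\tau,\tau)$ is optimal if and only if $\sum_iN_i^*\log(\mN(\tau))N_i$ is orthogonal to that kernel. The orthogonal complement of the kernel is $\operatorname{span}\{N_i^*N_j\}$.\qed

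\subsubsection*{Proof of Theorem~\ref{law}}

Lemma~\ref{oneshot} gives the lower bound:
\[
\eps_n(r,L)\geq\frac{n(\Ieb(\mN)-r)-4}{3L+3nr+5n\log|A|}.
\]

For the upper bound, fix $I(\mN)<r'<r$. With unrestricted entanglement, $\mN^{\otimes n}$ can be simulated at rate $r'$ with exponentially small error~\cite{LYsim}. By Lemma~\ref{book}, the Choi operator $\hat J$ of the simulated channel satisfies $\hat J\leq2^{nr'+1}I\otimes\sigma$ for a state $\sigma$ on $B^n$. The extra factor two lets us assume that $\sigma\geq I/(2|B|^n)$.

Let $t=\lceil n\log|B|\rceil+1$ and $\Pi_j=\{2^{-j}\leq\sigma<2^{1-j}\}$ for $0\leq j\leq t$. Embed the range of $\Pi_j$ in $\ell_j=j$ qubits. Then
\[
Z_j\eqdef\Pi_j\hat J\,\Pi_j\leq2^{nr'+2}I\otimes\uu_j .
\]
Apply Lemma~\ref{sparse} with $\xi=2^{-n(r-r')/4}$. Choose $p_{t+k}\propto\sin^2(\pi k/L)$ for $0<k<L$. A purification of $\Omega_p$ consists of $t$ ebits and a state of Schmidt rank less than $2^L$. Moreover,
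\[
\sum_k\big(\sqrt{p_k}-\sqrt{p_{k-1}}\big)^2=2-2\cos\frac\pi L\leq\frac{\pi^2}{L^2}.
\]
So a shift by $j\leq t$ moves the vector $\sqrt p$ by at most $\pi t/L$. By subadditivity of $\db^2$, replacing $p_{k-\ell_j}$ by $p_k$ in \eqref{ladder} changes that view by at most $\pi t/L$, on every input. By \eqref{mult}, the result is within $(t+1)\xi$ of the initial view $I\otimes\Omega_p$.

Alice thus reaches \eqref{ladder} by (M3), and from it $Z\otimes\Omega_p$. A further message of dimension $t+1$ undoes the pinching by (M1) and gives $\hat J\otimes\Omega_p$. For large $n$ she sends fewer than $nr$ bits. The error is at most $\pi t/L+2^{-cn}$ for some $c>0$ independent of $L$.\qed

\section{Quantum State Splitting}

We restrict $R$ to the support of $\rho^R$, and abbreviate $\rho_n=(\rho^{RB})^{\otimes n}$ and $\theta=(\rho^R)^{\otimes n}$. We use the following known results.

First, by the classical source coding exponent~\cite{CK}, for $a>h_+(x)$ there are projections $\Pi$ on $B^n$ of rank at most $2^{na}$ with $\tr[\rho_n(I-\Pi)]\leq2^{-nx+o(n)}$. Conversely, effects $\Lambda$ on $B^n$ with $\tr[\rho_n(I-\Lambda)]\leq2^{-nx+o(n)}$ satisfy $\log\tr\Lambda\geq nh_+(x)-o(n)$.

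Second, consider the least value of $P^2(\rho_n,\tilde\rho)$ over subnormalized $\tilde\rho\leq2^{na}\theta\otimes I$. It decays with exponent $\sup_{\beta>1}(\beta-1)(a+H_\beta^\downarrow(B|R))$~\cite{LYH}. Under the constraint that $\tilde\rho\leq2^{na}\theta\otimes\sigma_n$ for some state $\sigma_n$, the exponent is $\sup_{\beta>1}(\beta-1)(a-I_\beta(R:B))$~\cite{LY}. We need these formulas only for $a<-H_\infty^\downarrow$ and $a<I_\infty$, respectively. The functions $-h_-$ and $i$ are finite and concave on $(0,\infty)$, hence continuous. It follows that states with $P^2(\rho_n,\tilde\rho_n)\leq2^{-nx+o(n)}$ satisfy
\begin{align}
\tilde\rho_n\leq\lambda_n\,\theta\otimes I&\quad\Longrightarrow\quad\log\lambda_n\geq-nh_-(x)-o(n),\label{lyh}\\
\tilde\rho_n\leq\lambda_n\,\theta\otimes\sigma_n&\quad\Longrightarrow\quad\log\lambda_n\geq n\,i(x)-o(n).\label{ly}
\end{align}

\subsubsection*{Proof of Theorem~\ref{ebit}}

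\noindent{\it The Converse:}
Write Bob's final system as $S=B^nG$. By Uhlmann's theorem, the final view satisfies $P(\omega,\rho_n\otimes\gamma)\leq\eps$ for some state $\gamma=\sum_j\gamma_j|j\rangle\langle j|$ on $G$. Choose a median $\mu>0$, so that the indices with $\gamma_j\geq\mu$ and those with $\gamma_j\leq\mu$ each have total weight at least $1/2$. Let $X$ be as in Lemma~\ref{book}, with $L=0$.

Put $\omega_j=\langle j|\omega|j\rangle$. Measuring $G$ gives $\sum_j\gamma_j\db^2(\rho_n,\omega_j/\gamma_j)\leq2\eps^2$. So some $j$ with $\gamma_j\geq\mu$ satisfies
\[
\db(\rho_n,\omega_j/\gamma_j)\leq2\eps,\qquad\frac{\omega_j}{\gamma_j}\leq\frac{2^q}{K\mu}\,\theta\otimes I .
\]
After normalization, \eqref{lyh} gives $q-\log(K\mu)\geq-nh_-(x)-o(n)$.

Next, let $\Pi$ be the support projection of $X$. Then $\tr\Pi\leq K2^q$ and $\tr[\Pi(\rho_n\otimes\gamma)]\geq1-\eps^2$. Let $\Lambda$ be the average of $\langle j|\Pi|j\rangle$ over the indices with $\gamma_j\leq\mu$, with weights proportional to $\gamma_j$. This effect satisfies
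\[
\tr[\rho_n(I-\Lambda)]\leq2\eps^2,\qquad\tr\Lambda\leq2\mu K2^q .
\]
Hence $q+\log(K\mu)\geq nh_+(x)-o(n)$. Adding the two inequalities proves the converse.

\medskip
\noindent{\it Achievability at Every Exponent:}
Fix $a>h_+(x)$ and $\beta>1$. Put $h=H_\beta^\downarrow(B|R)-x/(\beta-1)$ and $t=\lceil na\rceil$. Take a source coding projection $\Pi$. Enlarging $\Pi$, and $B^n$ if necessary, we identify its range with $t$ qubits.

By \eqref{hockey}, $\rho_n\leq2^{-nh}\theta\otimes I+\Delta$ with $\Delta\geq0$ and $\tr\Delta\leq2^{-nx}$. Combining this with $\rho_n\leq2\Pi\rho_n\Pi+2(I-\Pi)\rho_n(I-\Pi)$ gives
\[
\rho_n\leq\lambda\,\theta\otimes\uu_t+\Delta',\qquad\lambda=2^{1+t-nh},\qquad\tr\Delta'\leq2^{-nx+o(n)} .
\]
Let $\hat\rho$ be the state of Lemma~\ref{smooth}(c). Apply Lemma~\ref{sparse} to it, with one block and $\xi=1/(2t)$. The protocol passes through the views
\[
\theta\otimes\uu_t\ \longrightarrow\ \hat\rho^R\otimes\uu_t\ \longrightarrow\ \hat\rho^R\otimes\uu_t+W\ \longrightarrow\ \hat\rho\ \longrightarrow\ \rho_n ,
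\]
using (M3), Lemma~\ref{correct}, Lemma~\ref{sparse} and (M3), in this order. It has exponent $x$. It sends $n(a-h)+O(\log n)$ bits, of which $O(\log n)$ go from Bob to Alice. Optimize over $a$ and $\beta$.

\medskip
\noindent{\it One-Way Achievability:}
The function $\phi(s)=-sH_{1+s}^\downarrow(B|R)$ is convex, so $s\phi'(s)-\phi(s)$ is nondecreasing. It equals $x_c$ at $s=1$. If $x\leq x_c$, then $(\phi(s)+x)/s$ is nondecreasing for $s\geq1$, and it suffices to consider $\beta\leq2$. Keep $h$, $t$ and $\Pi$ as above.

Let $\rho'$ be the pinching of $\Pi\rho_n\Pi$ with respect to $\theta$, which has $v\leq(n+1)^{|R|}$ distinct eigenvalues. Put $\Pi'=\{\rho'-2^{-nh}\theta\otimes I\leq0\}$ and $\tilde\rho=\Pi'\Pi\rho_n\Pi\Pi'$. The pinching inequality gives $\tilde\rho\leq v\,\Pi'\rho'\Pi'$. Data processing gives $Q_\beta(\rho'\|\theta\otimes I)\leq2^{-n(\beta-1)h-nx}$. Since $\rho'$ commutes with $\theta\otimes I$, comparing eigenvalues yields
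\[
\db^2(\Pi\rho_n\Pi,\tilde\rho)\leq\tr[\rho'(I-\Pi')]\leq2^{-nx},\qquad Q_2(\tilde\rho\|\theta\otimes\uu_t)\leq v^22^{t-nh-nx}.
\]
Put $\bar\rho=\tilde\rho+\Theta\otimes\uu_t$, with $\Theta$ from Lemma~\ref{smooth}(b), and $\bar\omega=\bar\rho^R\otimes\uu_t$. Then $\db^2(\rho_n,\bar\rho)\leq2^{-nx+o(n)}$ and $\bar\omega\geq\frac14\theta\otimes\uu_t$.

Let $\omega$ be the average of the conjugates of $\bar\rho$ by $4^q$ independent uniform Pauli operators. As in the equality-based convex split lemma~\cite{Gour}, the quadratic form $Q_2$ can be expanded exactly, and the centered cross terms have mean zero:
\[
\mathbb E\,Q_2(\omega\|\bar\omega)=\tr\bar\rho+4^{-q}\big[Q_2(\tilde\rho\|\bar\omega)-Q_2(\tilde\rho^R\otimes\uu_t\|\bar\omega)\big]\leq\tr\bar\rho+4v^22^{t-nh-2q-nx}.
\]
Take $q=\lceil(t-nh)/2\rceil$, fix a sample that satisfies this bound, and normalize by $\tr\bar\rho=1+o(1)$. Since $P^2\leq Q_2-1$ for states, $\omega$ is within $2^{-nx/2+o(n)}$ of $\bar\omega$, and hence of the initial view. Move (M3) and the Bell basis step in the proof of Lemma~\ref{sparse} now produce $\bar\rho/\tr\bar\rho$, with $q$ qubits from Alice and none from Bob. A final use of (M3) completes the protocol.\qed

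\subsubsection*{Proof of Theorem~\ref{size}}

\noindent{\it The Converse:}
By Lemma~\ref{book}, the output on $R^nB^n$ is at most $4^q\theta\otimes\sigma_n$ for a state $\sigma_n$. So \eqref{ly} gives $r_\kappa(x)\geq i(x)$. Since $g(0)=I(R:B)\leq i(x)$, we may assume that $y>0$.

Let $\tau,\tau'$ have relative entropy less than $y'<y$ with respect to $\rho^{BE}$. Apply \eqref{hockey} with $\beta$ close to one, and then Lemma~\ref{smooth}(a). This gives states $\tau_n,\tau_n'\leq2^{ny'+1}(\rho^{BE})^{\otimes n}$ whose distances from $\tau^{\otimes n}$ and $\tau'^{\otimes n}$ tend to zero.

Let $U$ be the isometry of the protocol. By Uhlmann's theorem, there is a unit vector $|\gamma\rangle$ on the discarded systems with
\[
\Big\|\big(U-I\otimes|\gamma\rangle\big)\sqrt{(\rho^{BE})^{\otimes n}}\Big\|_2\leq\sqrt2\,\eps_n .
\]
Run the same protocol on purifications of $\tau_n$ and $\tau_n'$, and call the outputs $\omega$ and $\omega'$. Each is within $\delta_n=2^{1+ny'/2}\eps_n$ of its input tensored with $|\gamma\rangle$. Since $y'<x-2\kappa$, we have $\delta_n(L_n+n)\to0$. With $S=B^nG$, Lemma~\ref{book}, subadditivity and the Alicki--Fannes--Winter inequality give
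\begin{align*}
2q_n\geq H(S)_\omega-H(S|R)_{\omega'}&\geq H(B^n|G)_\omega-H(B^n|R)_{\omega'}+H(G)_\omega-H(G)_{\omega'}\\
&=nH(B)_\tau+nH(B|E)_{\tau'}+o(n)+H(G)_\omega-H(G)_{\omega'} .
\end{align*}
Both states on $G$ are bounded by $\tr_{B^n}X$. Their norms are thus at most $|B|^n2^{q_n}/K$, and their ranks at most $|B|^nK2^{L_n+q_n}$. By Lemma~\ref{fannes}, their entropies differ by at most
\[
2\delta_n\big(L_n+2q_n+2n\log|B|\big)+2=O(1).
\]
So $r_\kappa(x)\geq H(B)_\tau+H(B|E)_{\tau'}$. Mixing the maximizers in $g(y)$ with a small multiple of $\rho^{BE}$ gives \eqref{sizebound}.

If the reference is classical, the purification is $\sum_z\sqrt{w_z}|z\rangle|\psi_z\rangle$, where the $\psi_z$ have orthogonal supports on $E$. The states $\sum_z\nu_z|\psi_z\rangle\langle\psi_z|$ show that $g(y)$ is at least \eqref{gcl}. It therefore suffices to achieve any $r>i(x)$ when $y=0$, and any $r$ exceeding both $i(x)$ and \eqref{gcl} when $y>0$ and the reference is classical.

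\medskip
\noindent{\it Decomposing the Source:}
If $y=0$, put $\rho^0=0$ and $\ell_*=0$. If $y>0$, choose $a$ above the maximum in \eqref{gcl} and $h$ below the minimum, with $a-h<r$, and put $\ell_*=\lceil na\rceil$. In this case, obtain $\rho^0$ from $\rho_n$ by keeping, in each conditional state $\rho_{z^n}$, only the eigenvalues that are at most $2^{-nh}$. In both cases $\rho^1\eqdef\rho_n-\rho^0$ is positive.

Let $\Pi_j=\{2^{-j}\leq\zeta_B<2^{1-j}\}$ for $0\leq j\leq t$. Here $t=\Theta(n)$ is at least $\ell_*$ and is large enough that these projections sum to $I$. Put $\Pi_*=\sum_{j\leq\ell_*}\Pi_j$ and $\ell_j=j$, and define $m=t+2$ blocks by
\[
Y_*=\Pi_*\rho^0\Pi_*,\qquad Y_j=\Pi_j\rho^1\Pi_j\quad(j\leq\ell_*),\qquad Y_j=\Pi_j\rho_n\Pi_j\quad(j>\ell_*).
\]
From now on, $j$ also takes the value $*$. Block $j$ fits in $\ell_j$ qubits. The state $Y=\bigoplus_jY_j$ is the image of $\rho^0\oplus\rho^1$ under a channel on Bob's side with $O(n)$ Kraus operators. So (M1), followed by (M2) to remove the one-bit label, turns $Y$ into $\rho_n$ with $O(\log n)$ qubits.

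Since $r>i(x)$, \eqref{hockey} and \eqref{post} give $\rho_n\leq g_n2^{nr}\theta\otimes\zeta_B+\Delta$ with $\tr\Delta\leq2^{-nx}$. Also $Y_*\leq2^{nr+1}\theta\otimes\uu_{\ell_*}$. Apply Lemma~\ref{smooth}(c) to $Y$, with $\sigma=\frac1m\bigoplus_j\uu_{\ell_j}$, and dephase the label. We obtain a state $Z=\bigoplus_jZ_j$ with
\[
\db^2(Y,Z)=O(2^{-nx}),\qquad Z_j\leq2^{nr+O(\log n)}Z^R\otimes\uu_{\ell_j}.
\]

\noindent{\it The Ladder:}
Put $\eta=2^{-\kappa n}/t$, $M=\lceil nx/\eta\rceil+2t$ and $k_0=M+t$. Let $p_k\propto2^{-\eta|k-k_0|}$ for $|k-k_0|\leq M$, and $p_k=0$ otherwise. Call a level \emph{inner} if $|k-k_0|<M-t$. For $0\leq\ell,\ell'\leq t$, the inner levels satisfy $p_{k-\ell}/p_{k-\ell'}\leq2^{\eta t}\leq2$. The other levels have total weight $O(2^{-nx})$ under $k\mapsto p_{k-\ell}$. Hence
\begin{equation}\label{shift}
\sum_k\big(\sqrt{p_{k-\ell}}-\sqrt{p_{k-\ell'}}\big)^2=O\big(2^{-2\kappa n}+2^{-nx}\big).
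\end{equation}
Consider the views
\[
\omega_0=\theta\otimes\bigoplus_kp_{k-\ell_*}\uu_k,\qquad
\omega_1=\bigoplus_k\sum_jp_{k-\ell_j}Y_j^R\otimes\uu_k,\qquad
\omega_2=\bigoplus_k\sum_jp_{k-\ell_j}Z_j^R\otimes\uu_k ,
\]
and let $\omega_3$ be \eqref{ladder} with $\xi=1/(4mt)$. The protocol starts from $\omega_0$, which needs $L_n=O(n^22^{\kappa n})$.

Data processing gives $\db(\omega_1,\omega_2)\leq\db(Y,Z)$. On the inner levels, $\pm(\omega_3-\omega_2)\leq2m\xi\,\omega_2=\omega_2/(2t)$. On each level, the difference vanishes when the first $t$ qubits are traced out. Lemma~\ref{correct} therefore turns $\omega_2$ into the view that equals $\omega_3$ on the inner levels and $\omega_2$ elsewhere. Its squared distance from $\omega_3$ is $O(2^{-nx})$. From $\omega_3$, Alice reaches $Z\otimes\Omega_p$ with $nr+O(\log n)$ bits. She then reaches $Y\otimes\Omega_p$ by (M3), and finally $\rho_n\otimes\Omega_p$.

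It remains to pass from $\omega_0$ to $\omega_1$. If $y=0$, then \eqref{shift} gives $\db^2(\omega_0,\omega_1)=O(2^{-nx})$, and (M3) suffices.

\medskip
\noindent{\it Correcting the Level for a Classical Reference:}
Let $y>0$. Given $z^n$, let $s_j$ be the probability of block $j$ in $Y$. The conditional level distributions of $\omega_0$ and $\omega_1$ are
\[
p^*_k=p_{k-\ell_*},\qquad p'_k=\sum_js_jp_{k-\ell_j}.
\]
The sequences whose type $\nu$ has $D(\nu\|w)>y$ have total probability at most $2^{-ny+o(n)}$. We make no correction for them. By \eqref{shift}, they contribute at most $2^{-nx+o(n)}$ to the squared distance.

For every other sequence, $1-s_*\leq2^{-cn}$ with a uniform $c>0$. Indeed, Hoeffding's inequality bounds the weight of the eigenvalues above $2^{-nh}$. By permutation invariance, $\tr[\rho_{z^n}(I-\Pi_*)]$ is at most a polynomial in $n$ times $\tr[(\sum_z\nu_z\rho_z)^{\otimes n}(I-\Pi_*)]$, and \eqref{typ} applies.

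For such a sequence, put $f_k=\sum_{l\leq k}(p^*_l-p'_l)$. Whenever $k$ and $k+1$ both lie in the support of $p^*$, and $n$ is large,
\[
|f_k|\leq4t\,2^{-cn}\min\{p^*_k,p^*_{k+1}\}\leq\tfrac12\min\{p^*_k,p^*_{k+1}\}.
\]
For each such $k$, move mass $f_k$ from $k$ to $k+1$ if $f_k>0$, and mass $-f_k$ from $k+1$ to $k$ otherwise. No level gives up more mass than it has. On every inner level the result is $p^*_k-f_k+f_{k-1}=p'_k$. The remaining levels have weight $O(2^{-nx})$.

This transport splits $\omega_0$ into three positive operators, labelled ``up'', ``down'' and ``stay''. Alice sends the label by (M1). Bob adds a maximally mixed qubit, removes a qubit, or does nothing, and discards the label. By (M2), this takes a message of constant size. The resulting view is within squared distance $2^{-nx+o(n)}$ of $\omega_1$.

The whole protocol has exponent $x$ and sends $nr+O(\log n)$ bits, of which $O(\log n)$ go from Bob to Alice.\qed

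\begin{thebibliography}{99}
\bibitem{BSST} C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, IEEE Trans. Inf. Theory \textbf{48}, 2637 (2002).
\bibitem{BDHSW} C. H. Bennett, I. Devetak, A. W. Harrow, P. W. Shor, and A. Winter, \emph{The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels}, IEEE Trans. Inf. Theory \textbf{60}, 2926 (2014).
\bibitem{BCR} M. Berta, M. Christandl, and R. Renner, Commun. Math. Phys. \textbf{306}, 579 (2011).
\bibitem{ADHW} A. Abeyesinghe, I. Devetak, P. Hayden, and A. Winter, Proc. R. Soc. A \textbf{465}, 2537 (2009).
\bibitem{ADJ} A. Anshu, V. K. Devabathini, and R. Jain, Phys. Rev. Lett. \textbf{119}, 120506 (2017).
\bibitem{LY} K. Li and Y. Yao, \emph{Reliability function of quantum information decoupling via the sandwiched R\'enyi divergence}, Commun. Math. Phys. \textbf{405}, 160 (2024).
\bibitem{LYsim} K. Li and Y. Yao, \emph{Reliable simulation of quantum channels: the error exponent}, arXiv:2112.04475.
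\bibitem{SC1} \emph{Strong converse exponents of quantum convex splitting and related tasks}, arXiv:2612.38882.
\bibitem{SC2} \emph{Quantum channel simulation: exact strong converse exponent and an explicit uniform protocol}, arXiv:2612.39065.
\bibitem{BC} M. Berta and H.-C. Cheng, \emph{Second-order duality of entanglement-assisted quantum channel coding and simulation}, arXiv:2612.24957.
\bibitem{vDH} W. van Dam and P. Hayden, Phys. Rev. A \textbf{67}, 060302 (2003).
\bibitem{Gour} G. Gour, \emph{Convex split lemma without inequalities}, arXiv:2502.06526.
\bibitem{HW} P. Hayden and A. Winter, Phys. Rev. A \textbf{67}, 012326 (2003).
\bibitem{HL} A. W. Harrow and H.-K. Lo, IEEE Trans. Inf. Theory \textbf{50}, 319 (2004).
\bibitem{BCY} M. Berta, H.-C. Cheng, and Y. Yao, \emph{Tight any-shot quantum decoupling}, arXiv:2602.17430.
\bibitem{AJ} A. Anshu and R. Jain, \emph{Efficient methods for one-shot quantum communication}, npj Quantum Inf. \textbf{8}, 97 (2022).
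\bibitem{ZJ} S. Zhou and L. Jiang, PRX Quantum \textbf{2}, 010343 (2021).
\bibitem{MBDRC} C. Majenz, M. Berta, F. Dupuis, R. Renner, and M. Christandl, Phys. Rev. Lett. \textbf{118}, 080503 (2017).
\bibitem{KSW} D. Kretschmann, D. Schlingemann, and R. F. Werner, IEEE Trans. Inf. Theory \textbf{54}, 1708 (2008).
\bibitem{Winter} A. Winter, Commun. Math. Phys. \textbf{347}, 291 (2016).
\bibitem{CKR} M. Christandl, R. K\"onig, and R. Renner, Phys. Rev. Lett. \textbf{102}, 020504 (2009).
\bibitem{HLSW} P. Hayden, D. Leung, P. W. Shor, and A. Winter, Commun. Math. Phys. \textbf{250}, 371 (2004).
\bibitem{Tropp} J. A. Tropp, Found. Comput. Math. \textbf{12}, 389 (2012).
\bibitem{LTW} D. Leung, B. Toner, and J. Watrous, Chicago J. Theor. Comput. Sci. \textbf{2013}, article 11.
\bibitem{DR} N. Datta and R. Renner, IEEE Trans. Inf. Theory \textbf{55}, 2807 (2009).
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. (Cambridge University Press, 2011), Chapter 2.
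\bibitem{LYH} K. Li, Y. Yao, and M. Hayashi, \emph{Tight exponential analysis for smoothing the max-relative entropy and for quantum privacy amplification}, IEEE Trans. Inf. Theory \textbf{69}, 1680 (2023).
\end{thebibliography}

\end{document}
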